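\documentclass{amsart}
\usepackage{fullpage,bm,amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\tens}[1]{\bm{\mathcal{#1}}}
\newcommand{\mat}[1]{\bm{#1}}
\def\tA{{\tens{A}}}
\def\tB{{\tens{B}}}
\def\tC{{\tens{C}}}
\def\tE{{\tens{E}}}
\def\tP{{\tens{P}}}
\def\tX{{\tens{X}}}
\def\tY{{\tens{Y}}}
\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\brow{\beta_{\mathrm{row}}}
\def\bcirc{{\mathrm{bcirc}}}
\def\unfold{{\mathrm{unfold}}}

\title{A Short Proof of a Corrected Guarantee for Quantile Tensor Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Quantile Tensor Randomized Kaczmarz (QTRK) is an iterative method for a tensor linear system $\tA\tX=\tB$ in which a few entries of $\tB$ carry arbitrarily large errors. Castillo et al.\ state that its expected error after $k$ iterations is at most $R^k$ times the initial error, for an explicit $R$. That statement is false: we give a system with four row slices on which their $R$ equals $13/15$ and the iterates never move. We then prove the same inequality, for the same range of quantile levels, with a corrected $R$. The proof treats undetected corruption as noise proportional to the current error. It consists of the Pythagorean theorem, one count, and one triangle inequality, and it does not condition on whether the sampled slice is corrupted. The same ingredients give linear convergence, up to a constant factor, under a rank condition alone. For matrices this condition is necessary and sufficient.
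\end{abstract}
\maketitle

\section{Introduction}
Large multi-modal data sets often contain a small number of measurements that are grossly wrong. A basic model for recovering a signal from such data is
\begin{equation}\label{eq:system}
\tB=\tA\tX_\star+\tC,
\end{equation}
where $\tA\in\R^{m\times l\times n}$ and $\tB\in\R^{m\times p\times n}$ are known, $\tX_\star\in\R^{l\times p\times n}$ is to be found, and multiplication is the t-product~\cite{KM}. The corruption tensor $\tC$ is sparse, but its nonzero entries may have any size.

Castillo et al.~\cite{QTRK} study QTRK for this problem. The method discards every row slice that contains an unusually large residual and projects onto a random one of the others. Their main result, \cite[Theorem~1]{QTRK}, asserts that if a fraction $\beta$ of the entries is corrupted and the quantile level satisfies $0<q\le1-\beta$, then
\begin{equation}\label{eq:goal}
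\E\|\tX^{(k)}-\tX_\star\|_F\le R^k\|\tX^{(0)}-\tX_\star\|_F,
\end{equation}
with $R$ equal to the constant $R_0$ recalled in \eqref{eq:R0}. All references to~\cite{QTRK} are to the arXiv version of March 2025.

\subsection{Contributions}
We do not prove that theorem as printed, because \emph{it is false} (Proposition~\ref{prop:counter}). Theorem~\ref{thm:main} keeps its hypothesis $0<q\le 1-\beta$ and its conclusion \eqref{eq:goal}, and changes the value of $R$. It bounds the second moment as well as the first, and it remains meaningful at $q=1-\beta$, where $R_0$ is undefined. Corollary~\ref{cor:small} gives corrected forms of the two consequences drawn in~\cite{QTRK}: convergence when corruptions are rare, and recovery of the known rate when they are absent.

The arguments in~\cite{Ste,QTRK} bound the quantile, analyze a corrupted step, analyze an uncorrupted step through an earlier convergence theorem, and then estimate the probabilities of the two cases. We instead bound a single quantity, the norm of all the corruption that passes the quantile test, and insert it in an identity that is valid for every step. No cross term or selection probability has to be estimated, and no earlier convergence theorem is used.

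Theorem~\ref{thm:rank} covers systems for which the corrected $R$ need not be below one. It shows that a rank condition suffices for linear convergence, uniformly in the size of the corruptions, although with very large constants.

\subsection{Organization}
Section~\ref{sec:background} fixes notation and describes earlier work. Section~\ref{sec:QTRK} contains the algorithm, the counterexample, and the corrected guarantee, whose whole proof is in Section~\ref{subsec:proof}. Section~\ref{sec:rank} treats the rank condition.

\section{Background and Related Work}\label{sec:background}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$. The row, column, and frontal slices of a tensor are $\tA_{i::}$, $\tA_{:j:}$, and $\tA_{::h}$. For a set $S$ of row indices, $\tC_{S::}$ consists of the corresponding row slices. For a set $T$ of positions $(i,j,h)$, the restriction of $\tC$ to $T$ is $\tC_T$. Orthogonality refers to the Frobenius inner product, and $\sigma_{\min}$, $\sigma_{\max}$ denote extreme singular values.

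\subsection{The Kaczmarz Method}
Randomized Kaczmarz repeatedly projects onto the solution set of a randomly chosen equation. Strohmer and Vershynin~\cite{SV} proved linear convergence in mean square for consistent systems, and Ma and Molitor~\cite{MM} extended the method and its analysis to the t-product. For noisy systems, Needell~\cite{Nee} split the error after one step into two orthogonal parts, one due to the previous error and one due to the noise; see~\cite{NT} for blocks of equations. Lemma~\ref{lem:step} is that identity.

\subsection{Kaczmarz Method for Corrupted Systems}
The quantile test is due to Haddock, Needell, Rebrova, and Swartworth~\cite{HNRS}. The closest correct precursor of Theorem~\ref{thm:main} is Steinerberger's theorem for deterministic matrices~\cite{Ste}. Separate estimates for corrupted and uncorrupted rows, as in his proof, also underlie the later analyses~\cite{LR,BCC,SR,CLNY}. Needell's decomposition appears in \cite[Lemma~2.3]{CLNY}, where it gives a lower bound on the error.

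We borrow several ideas. The count in Lemma~\ref{lem:noise} is the one in \cite[Lemma~1]{Ste} and \cite[Lemma~2]{QTRK}, and a restricted norm like \eqref{eq:omega} is suggested in \cite[Section~3.3]{Ste}. Bounding the part of a sparse vector that a threshold misses is a standard step in compressed sensing~\cite{Fou}. Section~\ref{sec:rank} builds on the observation that corruptions become detectable near the solution~\cite{HN}. It also uses a device familiar from Markov processes, that of replacing a distance by a concave function of it~\cite{Ebe}.

\subsection{Tensor t-product Algebra}\label{subsec:algebra}
Let $\unfold(\tY)$ stack the frontal slices of $\tY$ vertically, and let $\bcirc(\tA)$ be the block-circulant matrix whose first block column is $\unfold(\tA)$. The t-product is defined by
\[
\unfold(\tA\tY)=\bcirc(\tA)\,\unfold(\tY).
\]
The map $\bcirc$ carries tensor products, transposes, and inverses to their matrix counterparts~\cite{KM,MM}. As in~\cite{MM,QTRK}, each $\tA_{i::}\tA_{i::}^*$ is assumed invertible, so that the algorithm is defined. Put
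\[
\tA_{i::}^\dagger=\tA_{i::}^*(\tA_{i::}\tA_{i::}^*)^{-1},\qquad
\tP_i=\tA_{i::}^\dagger\tA_{i::},\qquad
\eta=\max_i\sigma_{\max}(\bcirc(\tA_{i::}^\dagger)).
\]
Then $\tP_i$ acts as the orthogonal projection onto the range of $\tA_{i::}^\dagger$. For nonempty $S\subseteq[m]$ we set
\begin{equation}\label{eq:mu}
\mu(S)=\sigma_{\min}\Big(\frac1{|S|}\sum_{i\in S}\bcirc(\tP_i)\Big),
\qquad\text{so that}\qquad
\frac1{|S|}\sum_{i\in S}\|\tP_i\tY\|_F^2\ge\mu(S)\|\tY\|_F^2,
\end{equation}
since $\|\tP_i\tY\|_F^2=\langle\tY,\tP_i\tY\rangle$. For an integer $t\ge0$, the norm of $\tA$ restricted to $t$ output entries is
\begin{equation}\label{eq:omega}
\omega_t=\max\{\|(\tA\tY)_T\|_F:\ \|\tY\|_F=1,\ |T|\le t\}.
\end{equation}
Clearly $\omega_t\le\sigma_{\max}(\bcirc(\tA))$. Also $\omega_t\le\alpha\sqrt t$, where $\alpha=\max_i\|\tA_{i::}\|_F$ is the largest norm of a row of $\bcirc(\tA)$.

\section{Quantile Tensor Randomized Kaczmarz}\label{sec:QTRK}

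\begin{definition}[Corruption Parameters]
Let $N=mpn$, let $c$ be the number of nonzero entries of $\tC$, and put $\beta=c/N$. Let $U_\star=\{i:\tC_{i::}=0\}$ and $\brow=1-|U_\star|/m$.
\end{definition}

\begin{definition}[Accepted Row Slices]
Given $\tX$, let $\tE=\tA\tX-\tB$, and let $Q$ be the $\lfloor qN\rfloor$-th smallest of the $N$ numbers $|\tE_{ijh}|$, counted with multiplicity. The accepted set is
\[
U(\tX)=\{i\in[m]:|\tE_{ijh}|\le Q\text{ for all }j,h\}.
\]
We write $s=N-\lfloor qN\rfloor$.
\end{definition}

The definition of $Q$ presupposes $qN\ge1$. At least $s+1$ entries satisfy $|\tE_{ijh}|\ge Q$. At most $s$ satisfy $|\tE_{ijh}|>Q$, so $|U(\tX)|\ge m-s$. Algorithm~\ref{alg:QTRK} is \cite[Algorithm~2]{QTRK}. When nothing is accepted it makes no update, as described in \cite[Section~5.2]{QTRK}.

\begin{algorithm}[h]
\caption{Quantile Tensor Randomized Kaczmarz (QTRK)~\cite{QTRK}}\label{alg:QTRK}
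\begin{algorithmic}[1]
\For{$k=0,1,2,\dots$}
\If{$U(\tX^{(k)})=\emptyset$}
\State $\tX^{(k+1)}=\tX^{(k)}$
\Else
\State Draw $i$ uniformly from $U(\tX^{(k)})$
\State $\tX^{(k+1)}=\tX^{(k)}-\tA_{i::}^\dagger(\tA_{i::}\tX^{(k)}-\tB_{i::})$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A Counterexample to the Stated Rate}
In our notation, the rate in \cite[Theorem~1]{QTRK} is
\begin{equation}\label{eq:R0}
R_0=\Big(1-\frac{1-\brow}{q}\Big)(1+\kappa)+\Big(1-\frac{\brow}{q}\Big)\big(1-\mu(U_\star)\big),
\qquad
\kappa=\frac{\eta\,\sigma_{\max}(\bcirc(\tA))}{\sqrt{m(1-\beta-q)}}.
\end{equation}

\begin{proposition}[The Stated Rate Fails]\label{prop:counter}
There are a system \eqref{eq:system}, a level $0<q<1-\beta$, and an initial iterate such that $R_0=13/15$ and $\|\tX^{(k)}-\tX_\star\|_F=1$ for all $k$.
\end{proposition}

\begin{proof}
Take $(m,l,p,n)=(4,2,1,3)$, $q=5/6$, $\tX_\star=0$, and
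\[
\tA_{::1}=\begin{pmatrix}1&0\\0&1\\0&1\\0&1\end{pmatrix},\qquad \tA_{::2}=\tA_{::3}=0.
\]
Let $\tC_{211}=1$ and $\tX^{(0)}_{111}=1$, with all other entries of these two tensors zero. The only nonzero residuals are $\tE_{111}=1$ and $\tE_{211}=-1$. Exactly $qN=10$ residuals vanish, so $Q=0$ and $U(\tX^{(0)})=\{3,4\}$. Both accepted slices have zero residual, and the iterate never changes.

On the other hand, $\beta=1/12$, $\brow=1/4$, $\eta=1$, and $\sigma_{\max}(\bcirc(\tA))=\sqrt3$, so $\kappa=3$. The average of $\bcirc(\tP_i)$ over $U_\star=\{1,3,4\}$ is $\mat I_3\otimes\mathrm{diag}(1/3,2/3)$. Hence
\[
R_0=\frac1{10}\cdot4+\frac7{10}\cdot\frac23=\frac{13}{15}.\qedhere
\]
\end{proof}

\begin{remark}
The failure persists for every starting point at distance less than $1/2$ from this $\tX^{(0)}$. On that ball only the two residuals above exceed $1/2$ in magnitude, so the accepted set is $\{3,4\}$. An update sets the second row slice of the iterate to zero, which keeps it in the ball.

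Three steps in~\cite{QTRK} need correction. The bound $\mathbb P(i\in U_\star)\le1-\brow/q$ reads $1\le7/10$ here. Lemma~4 of that paper applies the mean-square rate of~\cite{MM} to the unsquared error. Most importantly, the same lemma averages over $U_\star$, whereas an uncorrupted sample is uniform on $U(\tX^{(k)})\cap U_\star$. Repairing only the first two steps, with the true probabilities, would still predict the false rate $\sqrt{2/3}$.
\end{remark}

\subsection{Convergence Analysis of QTRK}\label{subsec:proof}
Lemma~\ref{lem:step} shows that corruption enters a step only through an additive term. Lemma~\ref{lem:noise} bounds the accepted corruption by a multiple of the current error.

\begin{lemma}[Any Row Selected]\label{lem:step}
Let $\tY=\tX-\tX_\star$, and let $\tX^+$ be the result of updating $\tX$ with row slice $i$. Then
\[
\|\tX^+-\tX_\star\|_F^2=\|\tY\|_F^2-\|\tP_i\tY\|_F^2+\|\tA_{i::}^\dagger\tC_{i::}\|_F^2.
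\]
\end{lemma}

\begin{proof}
By \eqref{eq:system}, $\tX^+-\tX_\star=(\tY-\tP_i\tY)+\tA_{i::}^\dagger\tC_{i::}$. The first summand lies in the kernel of the orthogonal projection $\tP_i$ and the second in its range. Apply the Pythagorean theorem.
\end{proof}

If $q\le1-\beta$, then $s\ge c$, and we may define
\begin{equation}\label{eq:gamma}
g=s+1-c\ge1,\qquad \gamma=\omega_c+\omega_g\sqrt{c/g}.
\end{equation}
Note that $\gamma\le2\alpha\sqrt c$, and that $\gamma$ depends on neither the values nor the positions of the corruptions.

\begin{lemma}[Bounding the Accepted Corruption]\label{lem:noise}
Let $0<q\le1-\beta$. For every $\tX$, with $U=U(\tX)$ and $\tY=\tX-\tX_\star$,
\[
\|\tC_{U::}\|_F\le\gamma\|\tY\|_F.
\]
\end{lemma}

\begin{proof}
We have $\tE=\tA\tY-\tC$. Among the positions where $|\tE_{ijh}|\ge Q$, at least $s+1-c=g$ are uncorrupted, and there $\tE$ agrees with $\tA\tY$. Thus $\sqrt g\,Q\le\omega_g\|\tY\|_F$. Let $T$ be the set of corrupted positions in accepted slices. Since $|T|\le c$ and $|\tE_{ijh}|\le Q$ on $T$,
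\begin{equation}\label{eq:triangle}
\|\tC_{U::}\|_F=\|(\tA\tY-\tE)_T\|_F\le\|(\tA\tY)_T\|_F+\sqrt c\,Q\le\gamma\|\tY\|_F.
\end{equation}
This is the claim.
\end{proof}

\begin{theorem}[Corrected QTRK Convergence Guarantee]\label{thm:main}
Let $0<q\le1-\beta$. For every $\tX^{(0)}$ and every $k\ge0$,
\[
\E\|\tX^{(k)}-\tX_\star\|_F\le\big(\E\|\tX^{(k)}-\tX_\star\|_F^2\big)^{1/2}\le R^k\|\tX^{(0)}-\tX_\star\|_F,
\]
where
\[
R=\max_S\Big(1-\mu(S)+\frac{\eta^2\gamma^2}{|S|}\Big)^{1/2}.
\]
The maximum is over the sets $S$ that occur as $U(\tX)$ for some $\tX$, all of which satisfy $|S|\ge m-s$. The empty set, if it occurs, contributes the value $1$.
\end{theorem}

\begin{proof}
Condition on $\tX^{(k)}$, and write $\tY=\tX^{(k)}-\tX_\star$ and $U=U(\tX^{(k)})$. If $U\ne\emptyset$, average Lemma~\ref{lem:step} over $i\in U$, and use \eqref{eq:mu} and Lemma~\ref{lem:noise}:
\[
\E\big[\|\tX^{(k+1)}-\tX_\star\|_F^2\,\big|\,\tX^{(k)}\big]
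\le(1-\mu(U))\|\tY\|_F^2+\frac{\eta^2}{|U|}\|\tC_{U::}\|_F^2
\le R^2\|\tY\|_F^2.
\]
If $U=\emptyset$, the error is unchanged and $R\ge1$, so the same bound holds. Induction on $k$ and Jensen's inequality finish the proof.
\end{proof}

The maximum over sets can be replaced by directly computable quantities.

\begin{corollary}[Few or No Corruptions]\label{cor:small}
Let $0<q\le1-\beta$, and suppose that $\varepsilon:=s/m=\lceil(1-q)mpn\rceil/m<1$. Then
\[
R^2\le1-(1-\brow)\mu(U_\star)+\varepsilon+\frac{4\alpha^2\eta^2\beta pn}{1-\varepsilon}.
\]
In particular, $\beta=0$ and $q=1$ give the mean-square rate $1-\mu([m])$ of \cite[Theorem~6]{MM} for uniform sampling.
\end{corollary}

\begin{proof}
Since $c\le s<m$, the set $U_\star$ and every accepted set $S$ are nonempty. The set $S$ omits at most $s$ indices. For $\|\tY\|_F=1$ we have $\|\tP_i\tY\|_F\le1$, and so
$\sum_{i\in S}\|\tP_i\tY\|_F^2\ge|U_\star|\mu(U_\star)-s$.
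As $|S|\le m$, this gives $\mu(S)\ge(1-\brow)\mu(U_\star)-\varepsilon$. Finally, $\gamma^2\le4\alpha^2\beta mpn$ and $|S|\ge(1-\varepsilon)m$.
\end{proof}

\begin{remark}
For $q=1-\beta$ we have $\varepsilon=\beta pn\le\brow\,pn$. Thus, if $\mu(U_\star)>0$, then $R<1$ as soon as $\brow$ is below a threshold that depends only on $\mu(U_\star)$, $\alpha\eta$, and $pn$. Some lower bound on $q$ is unavoidable. If $q\le1-1/p$ and $\tC=0$, an initial error confined to one column slice gives $Q=0$, and QTRK never moves, whatever $\tA$ is.
\end{remark}

\begin{remark}[Comparison with Earlier Rates]
Let $q<1-\beta$ and $\sigma=\sigma_{\max}(\bcirc(\tA))$. Since $g>N(1-\beta-q)$, the proof of Lemma~\ref{lem:noise} gives $Q\le\sigma\|\tY\|_F/\sqrt{N(1-\beta-q)}$. This has two consequences, neither of which is needed elsewhere.

(a) Every step has length at most $\eta\sqrt{pn}\,Q\le\kappa\|\tY\|_F$. Use this on $U\setminus U_\star$, and use Lemma~\ref{lem:step}, \eqref{eq:mu}, and Jensen's inequality on $U\cap U_\star$. For $U\ne\emptyset$, the expected error after one step is then at most
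\[
\Big[\theta(1+\kappa)+(1-\theta)\sqrt{1-\mu(U\cap U_\star)}\Big]\|\tY\|_F,\qquad\theta=\frac{|U\setminus U_\star|}{|U|},
\]
where the second term is absent if $\theta=1$. This is the term-by-term repair of \eqref{eq:R0}, along the route of~\cite{QTRK}.

(b) Let $p=n=1$, let the rows of $\tA$ have unit norm, and put $\tau=\sqrt{\beta/(1-\beta-q)}$. Here $T=U\setminus U_\star$. By Lemma~\ref{lem:step} and the first inequality in \eqref{eq:triangle}, the changes in squared error, summed over $i\in U$, total at most
\[
-\|(\tA\tY)_U\|_F^2+\big(\|(\tA\tY)_T\|_F+\tau\sigma\|\tY\|_F\big)^2
\le-\|(\tA\tY)_{U\cap U_\star}\|_F^2+(2\tau+\tau^2)\sigma^2\|\tY\|_F^2.
\]
As in~\cite{Ste}, take $|U|=qm$ and $\beta<q$, and let $\sigma_{q-\beta,\min}$ be the least value of $\|\tA_{S::}\tY\|_F$ over $|S|=(q-\beta)m$ and $\|\tY\|_F=1$. We obtain the mean-square rate $1-\big(\sigma_{q-\beta,\min}^2-(2\tau+\tau^2)\sigma^2\big)/(qm)$. This implies the main theorem of~\cite{Ste}, in which $\sigma_{q-\beta,\min}^2$ carries an extra factor $(q-\beta)/q$; compare the refinement in \cite[Lemma~4.2]{LR}.
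\end{remark}

\section{Convergence Under a Rank Condition}\label{sec:rank}
So far we have not used the fact that $\tC$ is the same in every iteration. A fixed corruption is rejected when the error is much smaller than it, and is harmless when the error is much larger. It therefore matters only on a bounded range of scales, and a concave function of the squared error can absorb its effect there.

\begin{definition}[Row Distance]
Let $d$ be the least number of nonzero row slices of $\tA\tY$ over all $\tY\ne0$.
\end{definition}

Thus $t<d$ means that $\tY\mapsto\tA\tY$ remains injective after any $t$ row slices are deleted.

\begin{theorem}[Convergence from Rank Alone]\label{thm:rank}
Let $0<q\le1-\beta$ and $s+\brow m<d$. There is a constant $K>1$, depending only on $\tA$ and $p$, such that for every $\tX^{(0)}$ and every $k\ge0$,
\[
\E\|\tX^{(k)}-\tX_\star\|_F^2\le K(1-1/K)^k\|\tX^{(0)}-\tX_\star\|_F^2.
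\]
\end{theorem}

\begin{proof}
We have $\tP_i\tY=0$ exactly when $\tA_{i::}\tY=0$. So for $\tY\neq0$ the $d$-th largest of the numbers $\|\tP_i\tY\|_F^2$ is positive. By compactness of the unit sphere, it is at least $2\lambda\|\tY\|_F^2$ for some constant $\lambda\in(0,1/2]$. Put $L=1+4\alpha^2\eta^2N$ and $\delta_i=\|\tA_{i::}^\dagger\tC_{i::}\|_F^2$.

Consider an iterate with squared error $y$ and accepted set $U$, and let $y_i$ be the squared error after an update with slice $i$. Fewer than $d$ slices are rejected or corrupted. Lemmas~\ref{lem:step} and~\ref{lem:noise} therefore give
\begin{equation}\label{eq:facts}
y_i\le y+\delta_i\ \text{ and }\ \delta_i\le Ly\quad\text{for all }i\in U,
\qquad
y_{i_0}\le(1-2\lambda)y\quad\text{for some }i_0\in U.
\end{equation}

Choose $r>0$ with $(1-\lambda)^{-r}\ge mL/\lambda$. Let $\phi(t)=(m/(\lambda t))^r$ for $(1-\lambda)/L\le t\le m/\lambda$, and extend $\phi$ continuously to $[0,\infty)$ by a constant on each side. Then $\phi$ is nonincreasing, $1\le\phi\le H:=\phi(0)$, and
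\begin{equation}\label{eq:phi}
\phi(t)\le\frac{\lambda t}{m}\,\phi((1-\lambda)t)\qquad\text{for all }t\ge1/L.
\end{equation}
Indeed, this follows from the choice of $r$ when $t\le m/\lambda$, and from monotonicity when $t\ge m/\lambda$. Define
\[
w(y)=\prod_{i:\,\delta_i>0}\phi(y/\delta_i),\qquad F(y)=\int_0^yw(u)\,du.
\]
These functions do not depend on the iterate. The function $w$ is nonincreasing with $1\le w\le H^m$, so $y\le F(y)\le H^my$.

Put $D=\lambda y\,w((1-\lambda)y)$. For every $i\in U$, \eqref{eq:facts} gives
\[
F(y_i)-F(y)\le\delta_iw(y)\le D/m.
\]
The second inequality is trivial if $\delta_i=0$. Otherwise it follows from \eqref{eq:phi} at $t=y/\delta_i$ for the $i$-th factor of $w$, and from monotonicity for the other factors. For $i_0$ we have the stronger bound
\[
F(y_{i_0})-F(y)\le-\int_{(1-2\lambda)y}^{(1-\lambda)y}w(u)\,du-\int_{(1-\lambda)y}^{y}w(u)\,du\le-D-\lambda y.
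\]
Since $|U|\le m$, the sum of $F(y_i)-F(y)$ over $U$ is at most $-\lambda y$. The average is thus at most $-\lambda y/m\le-F(y)/K$, where $K=mH^m/\lambda$. Each iteration therefore multiplies the expected value of $F$ by at most $1-1/K$, and the theorem follows from $y\le F(y)\le Ky$.
\end{proof}

\begin{corollary}[Sharp Threshold for Matrices]\label{cor:sharp}
Let $n=1$, let $c_0\ge0$ be an integer, and let $0<q\le1-c_0/N$. QTRK converges to $\tX_\star$ in mean square, for every $\tX^{(0)}$ and every $\tC$ with at most $c_0$ nonzero entries, if and only if $s+c_0<d$. In that case the convergence is linear.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:rank}, since $\brow m\le c_0$. Suppose that $d\le s+c_0$. Take a tensor $\tY$ attaining $d$, keep one of its nonzero columns, and set the other columns to zero. Then $\tA\tY$ has at most $d$ nonzero entries. Let $\tC$ agree with $\tA\tY$ on $c_0$ of them, or on all of them if there are fewer, and vanish elsewhere. At $\tX^{(0)}=\tX_\star+\tY$ the residual $\tA\tY-\tC$ has at most $s$ nonzero entries. Hence $Q=0$, every accepted slice has zero residual, and the iterate never moves.
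\end{proof}

\begin{remark}
For $q=1-c_0/N$ the condition reads $2c_0<d$. No method can do better: if $d\le2c_0$, the tensor $\tA\tY$ above is a difference of two admissible corruptions, so two distinct signals can produce the same data. A Gaussian $m\times l$ matrix with $m\ge l$ has $d=m-l+1$ almost surely, so up to $(m-l)/2$ adversarial corruptions are tolerated. Steinerberger \cite[Question~1]{Ste} asks whether the tolerable fraction for tall Gaussian matrices approaches one half. It does, if any linear rate is allowed. We make no claim of a practical rate in that regime, since our $K$ grows at least exponentially with $m$.
\end{remark}

\section{Conclusion}
The rate stated in~\cite{QTRK} fails because the quantile test can reject exactly the uncorrupted slices that would reduce the error. Once conditioning is measured on the accepted slices, a guarantee of the same form follows from one identity and one bound on the accepted corruption. The same two facts show that a rank condition suffices for linear convergence. Corollary~\ref{cor:small} and Theorem~\ref{thm:rank} are worst-case results and require $s<m$. They do not explain the convergence observed in the synthetic experiments of~\cite{QTRK}, where $s\ge m$ whenever $q<1$ and the starting point is random. That question remains open here.

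\begin{thebibliography}{99}

\bibitem{KM} M.~E. Kilmer and C.~D. Martin, ``Factorization strategies for third-order tensors,'' \emph{Linear Algebra Appl.}, vol.~435, pp.~641--658, 2011.

\bibitem{QTRK} A.~Castillo, J.~Haddock, I.~Hartsock, P.~Hoyos, L.~Kassab, A.~Kryshchenko, K.~Larripa, D.~Needell, S.~Suryanarayanan, and K.~Yacoubou Djima, ``Quantile-based randomized Kaczmarz for corrupted tensor linear systems,'' arXiv:2503.18190, March 2025.

\bibitem{Ste} S.~Steinerberger, ``Quantile-based random Kaczmarz for corrupted linear systems of equations,'' \emph{Inf. Inference}, vol.~12, pp.~448--465, 2023. Numbering as in arXiv:2107.05554.

\bibitem{SV} T.~Strohmer and R.~Vershynin, ``A randomized Kaczmarz algorithm with exponential convergence,'' \emph{J. Fourier Anal. Appl.}, vol.~15, pp.~262--278, 2009.

\bibitem{MM} A.~Ma and D.~Molitor, ``Randomized Kaczmarz for tensor linear systems,'' \emph{BIT Numer. Math.}, vol.~62, pp.~171--194, 2022. Numbering as in arXiv:2006.01246.

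\bibitem{Nee} D.~Needell, ``Randomized Kaczmarz solver for noisy linear systems,'' \emph{BIT Numer. Math.}, vol.~50, pp.~395--403, 2010.

\bibitem{NT} D.~Needell and J.~A. Tropp, ``Paved with good intentions: Analysis of a randomized block Kaczmarz method,'' \emph{Linear Algebra Appl.}, vol.~441, pp.~199--221, 2014.

\bibitem{HNRS} J.~Haddock, D.~Needell, E.~Rebrova, and W.~Swartworth, ``Quantile-based iterative methods for corrupted systems of linear equations,'' \emph{SIAM J. Matrix Anal. Appl.}, vol.~43, pp.~605--637, 2022.

\bibitem{LR} J.~Lok and E.~Rebrova, ``A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation,'' arXiv:2309.04889, 2023.

\bibitem{BCC} E.~Battaglia, J.-F. Cai, J.~Chen, A.~Ma, D.~Needell, and T.~Wu, ``Quantile randomized Kaczmarz for streaming linear systems with Massart noise,'' arXiv:2608.27968, 2026.

\bibitem{SR} S.~Shvaiko and E.~Rebrova, ``Beyond the error horizon: Averaged quantile Kaczmarz methods for corrupted and noisy linear systems,'' arXiv:2611.21926, 2026.

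\bibitem{CLNY} J.~Chen, J.~Liu, D.~Needell, and M.~Yuan, ``Quantile randomized Kaczmarz with logarithmic subsample size and infinite-horizon convergence,'' arXiv:2612.37943, 2026.

\bibitem{Fou} S.~Foucart, ``Hard thresholding pursuit: An algorithm for compressive sensing,'' \emph{SIAM J. Numer. Anal.}, vol.~49, pp.~2543--2563, 2011.

\bibitem{HN} J.~Haddock and D.~Needell, ``Randomized projection methods for linear systems with arbitrarily large sparse corruptions,'' \emph{SIAM J. Sci. Comput.}, vol.~41, pp.~S19--S36, 2019.

\bibitem{Ebe} A.~Eberle, ``Reflection couplings and contraction rates for diffusions,'' \emph{Probab. Theory Related Fields}, vol.~166, pp.~851--886, 2016.

\end{thebibliography}

\end{document}
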